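# Large Step-Sizes for Logistic Regression on the Sphere: What Does an Intercept Cost?

Claude

*Autonomous unpublished manuscript*

## Abstract

For features uniform on a sphere, gradient descent on the population logistic loss is known to converge globally at every step size below the local stability threshold $2/\lambda^*$, whatever the labels. We show that this guarantee is lost when the model has an intercept, and we determine what replaces it when one class is rare. For standardized spherical or Gaussian features and a fixed signal strength, global convergence ends at a fraction of order $\ln\tau/\tau$ of the local threshold. Here $\tau$ is of order $\sqrt{\ln(1/p)}$, capped at $\sqrt d$ on the sphere, and $p$ is the frequency of the rare class. Our upper and lower bounds match in the leading constant. We also construct stable cycles at every fixed fraction of the local threshold. They occur in well-specified models, already with a single Gaussian feature, and they persist on large i.i.d. samples.

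## 1 Introduction

Logistic regression is usually fitted with an intercept, particularly when the classes are imbalanced. Given features $X\in\mathbb R^d$ and a label $Y\in\{0,1\}$, one appends a constant feature $c>0$, normally $c=1$, and minimizes

$$\mathcal L(\theta)=\mathbb E\big[\ell(w^\top X+b)-Y(w^\top X+b)\big],\qquad \theta=(w,b/c),\quad \ell(z)=\ln(1+e^z).\tag{1}$$

Gradient descent (GD) iterates the map $T(\theta)=\theta-\eta\nabla\mathcal L(\theta)$. We write its step size as

$$\eta=\gamma/\lambda^*,\qquad \lambda^*=\lambda_{\max}(\nabla^2\mathcal L(\theta^*)),$$

so that the minimizer $\theta^*$ is locally attracting for $\gamma\in(0,2)$.

Local attraction does not imply global convergence. Meng et al. (2024) used outliers of large norm to build stable cycles for every $\gamma<2$. Meng et al. (2025) showed that equal norms do not prevent cycles when the directions of the examples are very unevenly distributed. They then removed both irregularities and proved a positive result, their Theorem 3. If $X$ is uniform on a sphere and there is no intercept, GD on the population loss converges globally for all $\gamma\in(0,2)$ and all labels that admit a finite minimizer. They proposed Gaussian features and finite samples as the next cases to examine.

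These results suggest that cycles are a symptom of irregular features. The intercept gives a direct test. We consider two models:

- **(S)** $X$ is uniform on the sphere of radius $\sqrt d$.
- **(G)** $X\sim\mathcal N(0,I_d)$, for any $d\ge1$.

For $c=1$, the augmented examples $(X,c)$ have identity second-moment matrix in both models. In (S) they also have equal norms. Without an intercept the radius is immaterial, so (S) is the distribution covered by the theorem above. Our question is: *with an intercept, how large can $\gamma$ be before global convergence fails?*

We first show that no constant $\gamma>0$ is safe, and we locate the threshold up to a factor $1+o(1)$ as the positive class becomes rare (Theorem 1). In (G) it is a constant multiple of $\ln\ln(1/p)/\sqrt{\ln(1/p)}$, where $p=\mathbb P(Y=1)$. In (S) it can be as small as $\frac{3\sqrt3}{2}\ln d/\sqrt d$. We then show that, for every $\gamma\in(0,2)$, an open set of initializations can be attracted to a cycle (Theorem 2). Finally, we transfer these cycles to random finite datasets (Corollary 1).

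## 2 Related work

On separable data, GD on the logistic loss tolerates any constant step size and can be accelerated by large ones (Wu et al., 2023, 2024; Crawshaw and Liu, 2026). Wu et al. (2025) study the regularized problem, where the minimizer is finite. For Gaussian features without an intercept, Chen and Mazumdar (2026) prove convergence from zero for small steps and local convergence for large steps. The closest works are Meng et al. (2024, 2025), whose counterexamples are specially designed finite datasets. Our feature distribution is fixed in advance, and only a few scalar parameters are chosen. We adopt from these papers the split into signal and orthogonal coordinates, and the transfer of a stable cycle from a limiting problem by the implicit function theorem.

Under extreme imbalance, the logistic loss approaches an exponential one (Owen, 2007). Wu et al. (2023) showed that large steps can cause divergent oscillations under the exponential loss. Our orbits use bounded oscillations of a related kind, and our threshold comes from a scalar map of the type introduced by Ricker (1954). We construct cycles by prescribing an itinerary and then solving for the orbit, in the spirit of the anti-integrable limit of Aubry and Abramovici (1990).

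## 3 The population objective with an intercept

Let $\sigma=\ell'$ and let $U$ be the first coordinate of $X$. The labels are arbitrary, subject to (1) having a finite minimizer, which is then unique. After a rotation, $w^*=\beta e_1$, and we assume $\beta>0$. Put $z^*=\beta U+b^*$. Stationarity gives

$$\mathbb EY=\mathbb E\sigma(z^*),\qquad \mathbb E[YX]=\mathbb E[\sigma(z^*)X].$$

The objective therefore equals that of the well-specified model $\mathbb P(Y=1\mid X)=\sigma(z^*)$. The labels enter only through $\beta$ and $p$, and every pair $(\beta,p)$ occurs.

Define

$$q(\rho,b)=\mathbb E\,\sigma(\rho U+b),\qquad m(\rho,b)=\frac{\mathbb E[\sigma(\rho U+b)U]}{q(\rho,b)},\qquad \mu=m(\beta,b^*).$$

Thus $q$ is the predicted frequency of positives, and $m$ is their predicted mean along $w$. Write $w=\rho\hat w$ with $\rho=\|w\|$. By rotational symmetry, one GD step is

$$w'=w-Km\,\hat w+\alpha e_1,\qquad b'=b+c^2(h-K),\tag{2}$$

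where

$$K=\eta q(\rho,b),\qquad h=\eta p,\qquad \alpha=h\mu.$$

We call $K$ the *kick*.

The threshold depends on how far from the origin a class of frequency $p$ can be centered. Let $u_p$ satisfy $\mathbb P(U\ge u_p)=p$, and set

$$\tau=\mathbb E[U\mid U\ge u_p].$$

We work in the regime $\tau\to\infty$ with $\beta$ and $c$ fixed. This means that $p\to0$ and, in (S), that $d\to\infty$, at any relative rate. Lemma 3 in Appendix A gives

$$\tau\sim\sqrt{2\ln(1/p)}\ \text{ in (G)},\qquad \tau\sim\sqrt{d(1-p^{2/d})}\ \text{ in (S)},$$

together with

$$\mu\to\beta,\qquad \frac{\lambda^*}{p}\to\Lambda(\beta,c):=\lambda_{\max}\begin{pmatrix}1+\beta^2&c\beta\\c\beta&c^2\end{pmatrix}.\tag{3}$$

**Theorem 1.** *Fix $\beta,c>0$ and $\varepsilon\in(0,1)$, and let*

$$\gamma_{\rm crit}=\frac{2\Lambda(\beta,c)}{\beta}\cdot\frac{\ln\tau}{\tau}.$$

*In both models, the following hold once $\tau$ exceeds a constant depending only on $\beta,c,\varepsilon$.*

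*(a) If $0<\gamma\le(1-\varepsilon)\gamma_{\rm crit}$, GD converges to $\theta^*$ from every initialization.*

*(b) If $(1+\varepsilon)\gamma_{\rm crit}\le\gamma\le2$, GD has a nonempty compact forward-invariant set on which $\|w\|\ge\tau/2$. No trajectory in this set converges to $\theta^*$.*

For example, $c=1$ and $\beta=2/\sqrt3$ give $\Lambda=3$. Taking $p=d^{-d}$ in (S) then yields $\gamma_{\rm crit}\sim\frac{3\sqrt3}{2}\ln d/\sqrt d$. Without the intercept, the threshold for the same features is $2$.

**Intuition.** Where $K$ is negligible, the iterates drift by $\alpha e_1$ in $w$ until they meet a wall on which $K$ rises steeply. Near a part of the wall with large $m$, the variable $s=\ln K$ roughly follows the Ricker map

$$s\mapsto s+\alpha m-m^2e^s.$$

Its maximum value is $\alpha m-2\ln m-1$. Throwing $w$ to the opposite side of the origin takes a kick of order one, which becomes possible when $\alpha m\approx2\ln m$. Such kicks lower the intercept and can undo the progress made by the drift. The largest relevant value of $m$ is $\tau$, so the transition is at $\alpha\tau\approx2\ln\tau$.

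## 4 Global convergence below the threshold

We show that the distance to $\theta^*$ decreases wherever the kick is small, and that a small kick stays small. The first fact uses the usual duality between sub-Gaussian bounds and entropy inequalities (see Bobkov and Götze, 1999). We assume $d\ge6$ in (S) throughout. The elementary properties of $q$ and $m$ used below are collected in Lemma 2 of Appendix A.

**Lemma 1.** *With $C_0=8+16\beta^2+2c^2$, every $\theta$ satisfies*

$$\|\nabla\mathcal L(\theta)\|^2\le C_0\max\{p,q\}\,\langle\nabla\mathcal L(\theta),\theta-\theta^*\rangle.$$

*Proof.* Let $z=w^\top X+b$, $M=m\hat w$ and $v=\mu e_1$. Then

$$g:=\nabla\mathcal L(\theta)=(qM-pv,\ c(q-p)).$$

For $\zeta\in\mathbb R^d$ and $r\in\mathbb R$, let $\tilde\theta$ be the parameter whose logit is $z^*+\Delta$, where

$$\Delta=\zeta^\top(X-v)-\|\zeta\|^2+r.$$

Convexity and optimality of $\theta^*$ give

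$$\langle g,\theta-\theta^*\rangle\ge\langle g,\tilde\theta-\theta^*\rangle-\big(\mathcal L(\tilde\theta)-\mathcal L(\theta^*)\big).$$

The first term on the right is $\mathbb E[(\sigma(z)-\sigma(z^*))\Delta]$. Since $\ell(z^*+\Delta)-\ell(z^*)\le\sigma(z^*)(e^\Delta-1)$, the loss difference is at most $\mathbb E[\sigma(z^*)(e^\Delta-1-\Delta)]$. Hence

$$\langle g,\theta-\theta^*\rangle\ge\mathbb E[\sigma(z)\Delta]-\mathbb E[\sigma(z^*)(e^\Delta-1)].$$

Given $U$, the other coordinates of $X$ are standard Gaussian, or uniform on a sphere of radius at most $\sqrt d$ in $\mathbb R^{d-1}$. Their moment generating function is therefore at most $e^{\|\zeta_\perp\|^2}$, where $\zeta=(\zeta_1,\zeta_\perp)$. Applying Lemma 2(i) to the first coordinate gives $\mathbb E[\sigma(z^*)e^\Delta]\le pe^r$. With $\zeta=(M-v)/2$ and $r=\ln(q/p)$, we obtain

$$\begin{aligned}\langle g,\theta-\theta^*\rangle&\ge\frac q4\|M-v\|^2+q\ln\frac qp-q+p\\&\ge\frac q4\|M-v\|^2+\frac{(q-p)^2}{2\max\{p,q\}}.\end{aligned}$$

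The claim follows from $\|g\|^2\le2q^2\|M-v\|^2+(2\mu^2+c^2)(q-p)^2$ and $\mu\le2\beta$. ∎

*Proof of Theorem 1(a).* By (3), for large $\tau$,

$$\alpha\tau\le(2-\varepsilon)\ln\tau,\qquad \alpha=o(1),\qquad h=o(1).$$

The loss is $\max\{1,c^2\}/4$-smooth, so the classical theory covers $\eta<\eta_0:=8/\max\{1,c^2\}$. Assume $\eta\ge\eta_0$.

Choose an absolute constant $q_0\in(0,1/8)$ with $\mathbb P(U\ge4)>4q_0$, in (G) and for all large $d$ in (S). Put

$$\kappa=\min\{1/C_0,\ \eta_0q_0\},\qquad \mathcal C=\{\theta:K\le\kappa\}.$$

We may assume $h\le\kappa/4$ and $e^{2\alpha+c^2h}\le2$.

**Step 1: $\mathcal C$ is invariant.** Take a point of $\mathcal C$, and use primes for its image. Since $\sigma(b)/2\le q\le q_0$, we have $b\le-1$ and $b'\le0$. Thus $q(\cdot,b')$ is nondecreasing on $[0,\infty)$. Also $Km\le2\kappa\rho\le\rho$, so

$$\rho'\le\rho-Km+\alpha.$$

By Lemma 2(iii), the quantity $m(\cdot,b)+1$ varies by a factor of at most $e^{2\alpha}$ on $[\rho,\rho+\alpha]$. Let $\tilde K=\eta q(\rho+\alpha,b)$. The bounds on the derivatives of $\ln q$ give

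$$\tilde K\le K\exp\big(\alpha e^{2\alpha}(m+1)\big),\qquad K'\le\eta q(\rho+\alpha,b')\le e^{c^2h}\tilde K.\tag{4}$$

*Case $Km\ge\alpha$.* Here $\rho'\le\rho$, so

$$K'\le Ke^{c^2(h-K)_+}\le\max\{K,2h\}\le\kappa.$$

*Case $m\le1$.* Now $m(\cdot,b)\le2$ on $[\rho,\rho+\alpha]$, so $\tilde K\le e^{2\alpha}K$. If $K\le\kappa/2$, then $K'\le\kappa$ by (4). Otherwise $b'\le b-c^2\kappa/4$.

At $(\rho+\alpha,b)$ we have $q\le2q_0$. This forces $\sigma((\rho+\alpha)u+b)\le1/2$ for $u\le4$, since otherwise $q\ge\mathbb P(U\ge4)/2$. The law of $U$ reweighted by this sigmoid has mean and variance at most $2$, so it gives mass at least $1/2$ to $\{U\le4\}$. Lemma 2(iii) then shows that $\partial_b\ln q\ge1/4$ at this point. By concavity of $\ln q$ in $b$,

$$K'\le\tilde Ke^{-c^2\kappa/16}\le Ke^{2\alpha-c^2\kappa/16}\le\kappa$$

for large $\tau$.

*Case $m>1$ and $Km<\alpha$.* Suppose $K'>\kappa$. Then $\tilde K\ge\kappa/2\ge h$, which means $q(\rho+\alpha,b)\ge p$. Lemma 2(iv) gives $m(\rho+\alpha,b)\le\tau$, and hence $m\le\tau_1:=e^{2\alpha}(\tau+1)$. By (4),

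$$K'\le\frac{2\alpha}{m}\exp\big(\alpha e^{2\alpha}(m+1)\big).$$

The right side is convex in $m\in[1,\tau_1]$. It is $O(\alpha)$ at $m=1$ and $O(\tau^{-\varepsilon/2}\ln\tau)$ at $m=\tau_1$. Both bounds tend to zero, which contradicts $K'>\kappa$.

**Step 2: every trajectory enters $\mathcal C$.** The loss is convex and coercive, and its gradient is bounded by some $G$. Therefore

$$\|\theta'-\theta^*\|^2\le\|\theta-\theta^*\|^2-2\eta\big(\mathcal L(\theta)-\mathcal L(\theta^*)\big)+\eta^2G^2.$$

The distance to $\theta^*$ can increase only inside a compact sublevel set, and each step has length at most $\eta G$. Every trajectory is thus bounded. Outside $\mathcal C$, each step lowers $b$ by at least $c^2\kappa/2$, so no trajectory stays outside forever.

**Step 3: convergence.** In $\mathcal C$ we have $\eta C_0\max\{p,q\}\le1$. Lemma 1 and convexity give

$$\|\theta'-\theta^*\|^2\le\|\theta-\theta^*\|^2-\eta\big(\mathcal L(\theta)-\mathcal L(\theta^*)\big).$$

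Summing shows that $\mathcal L(\theta_t)\to\mathcal L(\theta^*)$, and so $\theta_t\to\theta^*$. ∎

**Initializing at the log-odds.** A common choice for rare classes is to start the intercept near the log-odds of the rare class (see Lin et al., 2017). By Lemma 3(iii), the point $w_0=0$, $b_0=\ln(p/(1-p))$ is at distance $O(1)$ from $\theta^*$. On the ball of that radius about $\theta^*$, we have $q\le e^{b+\rho^2}=O(p)$. Step 3 then proves convergence from this point for all $\gamma$ below a constant depending only on $\beta$ and $c$. This initialization therefore avoids the vanishing factor in Theorem 1.

## 5 Counterexamples above the threshold

The plane $w=xe_1$ is invariant under (2), and both constructions take place in it. We use the coordinates $x\in\mathbb R$ and $y=-b-\ln\eta$, in which

$$x'=x-Km+\alpha,\qquad y'=y+c^2(K-h).\tag{5}$$

Here $K$ is even in $x$ and $m$ is odd. The wall has a right side, $x>0$, and a left side, $x<0$.

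*Proof sketch of Theorem 1(b).* Choose a short piece of each side on which $|m|$ is just below $\tau$. Every point of these pieces has a preimage on the opposite side with smaller $y$. Above the threshold, every point of the right piece also has a preimage on the right side with larger $y$. Choosing between the two keeps a backward orbit in a compact set, and compactness then supplies a forward orbit. The full proof is in Appendix B. ∎

### 5.1 Stable cycles

The invariant set of Theorem 1(b) need not attract nearby points. We next show that convergence can fail on an open set. By a *stable cycle* we mean a nonconstant periodic orbit whose monodromy matrix, the product of the Jacobians over one period, has spectral radius less than one.

**Theorem 2.** *The following hold in both (S) and (G).*

*(a) Let $c=1$. For every $(\gamma,\beta)$ in an open dense subset of $(0,2)\times(0,\infty)$, GD has a stable cycle whenever $\tau$ is sufficiently large.*

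*(b) For every $\gamma\in(0,2)$ and $\beta_0>0$, there are pairs $(\beta,c)$ arbitrarily close to $(\beta_0,1)$ for which the same conclusion holds.*

The proof passes to the limit $\tau\to\infty$, where the dynamics are explicit.

**Proposition 1.** *Let $0<h_0<2$ and $0<a_0<\sqrt{2h_0}$, and let $c(h,a)>0$ be continuous near $(h_0,a_0)$. There are pairs $(h,a)$ arbitrarily close to $(h_0,a_0)$ for which the map*

$$P(x,y)=\big((1-K)x+a,\ y+K-h\big),\qquad K=\exp\big(c(h,a)^2(x^2/2-y)\big),$$

*has a nonconstant periodic orbit with nilpotent monodromy matrix and $\prod_t|1-K_t|<1$.*

The proof is in Appendix C. The orbit alternates between long drifts, which lower $y$, and bursts of bounces between the two sides, which raise it. Each bounce is strongly expanding. Stability comes from two very light contacts with the left side. The first makes a Jacobian singular, and the second steers its image into its kernel.

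*Proof of Theorem 2.* Fix $(\gamma,\beta,c)$, and let $h$ now denote the limit $\gamma/\Lambda(\beta,c)$ of $\eta p$. By (3) and Lemma 3(ii), the planar map (5) converges in $C^1$ on compact sets to

$$(x,y)\mapsto\big((1-K)x+h\beta,\ y+c^2(K-h)\big),\qquad K=e^{x^2/2-y}.$$

Rescaling $x$ by $c$ and $y$ by $c^2$ turns this into $P$ with $a=h\beta/c$.

At points of the plane, the full Jacobian of GD is block diagonal. By Lemma 3(ii), its orthogonal block is a scalar multiple of $I_{d-1}$, and the scalar tends to $1-K$. A stable cycle persists under small $C^1$ perturbations, by the implicit function theorem. Hence each orbit in Proposition 1 gives a stable cycle in $\mathbb R^{d+1}$ for all large $\tau$. The same holds for all nearby values of $(\gamma,\beta,c)$.

Given $(\gamma_0,\beta_0)\in(0,2)\times(0,\infty)$, put $h_0=\gamma_0/\Lambda(\beta_0,1)$ and $a_0=h_0\beta_0$. Since $h_0(1+\beta_0^2)<2$, the hypotheses of Proposition 1 hold. We recover the original parameters from

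$$\beta=ca/h,\qquad \gamma=h\Lambda(\beta,c).$$

For (a), take $c(h,a)\equiv1$. For (b), define $c(h,a)$ near $1$ by $h\Lambda(ca/h,c)=\gamma_0$. This defines a continuous function because

$$\Lambda(ca/h,c)=\lambda_{\max}(e_1e_1^\top+c^2vv^\top),\qquad v=(a/h,1),$$

is continuous in all its arguments and strictly increasing in $c$. ∎

**Corollary 1.** *Fix a population problem with a stable cycle from Theorem 2, and draw an i.i.d. sample from it. With probability tending to one as the sample size grows, the empirical loss has a unique minimizer, and GD with step size $\gamma/\hat\lambda^*$ has a stable cycle. Here $\hat\lambda^*$ is the largest empirical Hessian eigenvalue at that minimizer.*

*Proof.* The per-example gradient and Hessian are bounded by a constant times $1+\|X\|^2$. By the uniform law of large numbers, their averages converge uniformly on compact sets. The empirical minimizer therefore exists and tends to $\theta^*$, and $\hat\lambda^*\to\lambda^*$. The empirical GD map converges to $T$ in $C^1$ on compact sets, so the cycle persists. ∎

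## 6 Conclusion

An intercept is enough to separate local from global stability for spherical and Gaussian features. When one class is rare, the size of the gap is given by $\gamma_{\rm crit}$. Stable cycles require neither outliers nor a skewed feature distribution, and additional data does not remove them.

The results are asymptotic, and $\ln\tau/\tau$ decays slowly, so we make no numerical claim about moderate imbalance. We also keep $c$ fixed relative to standardized features. This excludes a unit sphere with a unit intercept in growing dimension. Finally, we have not estimated the basins of the cycles, which may be very small. It remains open whether GD started at $\theta_0=0$ can converge to one.

## References

- S. Aubry and G. Abramovici. Chaotic trajectories in the standard map. The concept of anti-integrability. *Physica D*, 1990.
- S. Bobkov and F. Götze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *J. Funct. Anal.*, 1999.
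- H. Brascamp and E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.
- J. Chen and A. Mazumdar. Finite-sample performance of gradient descent in logistic regression with Gaussian design. arXiv:2606.21683, 2026.
- M. Crawshaw and M. Liu. Tight bounds for logistic regression with large stepsize gradient descent in low dimension. *COLT*, 2026.
- T.-Y. Lin, P. Goyal, R. Girshick, K. He, and P. Dollár. Focal loss for dense object detection. *ICCV*, 2017.
- S. Y. Meng, A. Orvieto, D. Y. Cao, and C. De Sa. Gradient descent on logistic regression with non-separable data and large step sizes. arXiv:2406.05033, 2024.
- S. Y. Meng, B. Goujaud, A. Orvieto, and C. De Sa. Gradient descent on logistic regression: Do large step-sizes work with data on the sphere? arXiv:2507.11228, 2025 (revised version).
- C. Miranda. Un'osservazione su un teorema di Brouwer. *Boll. Un. Mat. Ital.*, 1940.
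- A. Owen. Infinitely imbalanced logistic regression. *JMLR*, 2007.
- A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 1973.
- W. Ricker. Stock and recruitment. *J. Fish. Res. Board Can.*, 1954.
- J. Wu, V. Braverman, and J. Lee. Implicit bias of gradient descent for logistic regression at the edge of stability. *NeurIPS*, 2023.
- J. Wu, P. Bartlett, M. Telgarsky, and B. Yu. Large stepsize gradient descent for logistic loss. *COLT*, 2024.
- J. Wu, P. Marion, and P. Bartlett. Large stepsizes accelerate gradient descent for regularized logistic regression. *NeurIPS*, 2025.

## Appendix A. Technical lemmas

We use three classical results.

- A density $e^{-V}$ on an interval with $V''\ge1/2$ has variance at most $2$ (Brascamp and Lieb, 1976).
- Marginals of log-concave functions are log-concave (Prékopa, 1973).
- A continuous map from a box in $\mathbb R^k$ to $\mathbb R^k$ has a zero if, for each $i$, its $i$-th component is positive on one face orthogonal to the $i$-th axis and negative on the other (Miranda, 1940).

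In (S), the density of $U$ is $f(u)=c_d(1-u^2/d)^{(d-3)/2}$ on $|u|<\sqrt d$, where $c_d\to(2\pi)^{-1/2}$. Define $\nu(u)=(d-u^2)/(d-1)$ in (S) and $\nu\equiv1$ in (G). Write $\mathbb E_{\rho,b}$ for expectation under the law of $U$ reweighted by $\sigma(\rho U+b)$.

**Lemma 2.** *Assume $d\ge6$ in (S).*

*(i) Reweight the law of $U$ by a smooth positive log-concave function. The resulting law has variance at most $2$, and its centered moment generating function at $s$ is at most $e^{s^2}$.*

*(ii) For smooth $g$ with $g$ and $g'$ of at most exponential growth, $\mathbb E[Ug(U)]=\mathbb E[\nu(U)g'(U)]$.*

*(iii) The function $\ln q$ is concave in $b$. For $\rho\ge0$,*

$$0\le m\le2\rho,\qquad \partial_b\ln q=\mathbb E_{\rho,b}(1-\sigma)\in(0,1),$$

$$\partial_\rho\ln q\le m,\qquad |\partial_\rho m|\le2(m+1).$$

*If also $b\le0$, then $\partial_\rho q\ge0$.*

*(iv) If $q\ge p$, then $m\le\tau$. Moreover, $pe^{s\tau}\le\mathbb Ee^{sU}$ for all $s\ge0$, and $\tau^2\le4\ln(1/p)$.*

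*Proof.* (i) In (S), $-(\ln f)''\ge(d-3)/d\ge1/2$, and in (G) it equals $1$. This gives the variance bound. The same bound holds after a further reweighting by $e^{su}$, so the cumulant generating function has second derivative at most $2$.

(ii) Integrate by parts, using $(\nu f)'=-uf$.

(iii) Concavity follows from Prékopa's theorem, and the formula for $\partial_b\ln q$ from $\sigma'=\sigma(1-\sigma)$. By (ii), $qm=\rho\,\mathbb E[\nu\sigma']\in[0,2\rho q]$.

Next, $\partial_\rho q=qm-\mathbb E[\sigma^2U]$, and the last expectation is nonnegative by symmetry of $U$. Also $\partial_\rho m=\operatorname{Cov}_{\rho,b}(U,(1-\sigma)U)$, which is at most $\sqrt{2(m^2+2)}\le2(m+1)$ in absolute value.

Finally, for $b\le0$ and $u\ge0$, we have $\sigma'(b+\rho u)\ge\sigma'(b-\rho u)$. Hence $\partial_\rho q=\mathbb E[\sigma'U]\ge0$.

(iv) Since $0\le\sigma\le1$,

$$q(m-u_p)\le\mathbb E(U-u_p)_+=p(\tau-u_p).$$

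This proves the first claim. The second is Jensen's inequality on $\{U\ge u_p\}$. Combining it with (i) at $s=\tau/2$ proves the third. ∎

Since $\tau\le\sqrt d$ in (S), part (iv) shows that large $\tau$ forces small $p$ and, in (S), large $d$.

**Lemma 3.** *In (S), let $d\to\infty$.*

*(i) As $p\to0$, $\tau\sim\sqrt{2\ln(1/p)}$ in (G) and $\tau\sim\sqrt{d(1-p^{2/d})}$ in (S).*

*(ii) Let $\eta\to\infty$, $z=xU-y-\ln\eta$ and $Z\sim\mathcal N(0,1)$. For $i=0,1,2$, locally uniformly in $(x,y)$,*

$$\eta\mathbb E[\sigma(z)U^i]\ \text{ and }\ \eta\mathbb E[\sigma'(z)U^i]\ \text{ tend to }\ e^{x^2/2-y}\,\mathbb E(Z+x)^i.$$

*The Hessian at a point with $w=xe_1$ and logit $z$ is block diagonal, with blocks*

$$\mathbb E[\sigma'(z)(U,c)(U,c)^\top]\quad\text{and}\quad\mathbb E[\sigma'(z)\nu(U)]\,I_{d-1}.$$

*Moreover, $\eta\mathbb E[\sigma'(z)\nu(U)]\to e^{x^2/2-y}$ locally uniformly.*

*(iii) As $p\to0$, (3) holds and $pe^{-b^*}\to e^{\beta^2/2}$.*

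*Proof.* (i) The Gaussian case is the standard tail estimate. In (S), let $t^2=d(1-p^{2/d})$, which tends to infinity. Since $f(t)\ge c_dp$ and $f$ decreases on the positive axis, $\mathbb P(U\ge t-3)\ge p$ eventually. Thus $\tau\ge u_p\ge t-3$.

In the other direction,

$$p\tau=\nu(u_p)f(u_p)=c_d\frac{d}{d-1}(1-u_p^2/d)^{(d-1)/2}.$$

As $\tau\to\infty$, this implies

$$u_p^2\le d(1-p^{2/(d-1)})\le\frac{d}{d-1}t^2.$$

Finally, $(\ln f)'\le-1$ for $u\ge2$. The excess $U-u_p$, conditioned to be positive, is therefore stochastically dominated by a unit exponential. Hence $\tau\le u_p+1$.

(ii) We have

$$\eta\sigma(z)=e^{xU-y}(1-\sigma(z)),\qquad \eta\sigma'(z)=e^{xU-y}(1-\sigma(z))^2,$$

and $\sigma(z)\le e^{xU-y}/\eta$. The limits follow because $U$ converges in law to $Z$ and $\mathbb Ee^{sU}\le e^{s^2}$. The block structure follows from symmetry and $\mathbb E[X_j^2\mid U]=\nu(U)$ for $j\ge2$.

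(iii) Since $p\ge\sigma(b^*)/2$, we have $b^*\to-\infty$. Apply (ii) at $(x,y)=(\beta,0)$ with $e^{-b^*}$ in place of $\eta$. This gives the limits of $pe^{-b^*}$ and $\mu$. After division by $p$, the two Hessian blocks tend to the matrix in (3) and to the identity. The first dominates because $\Lambda\ge1+\beta^2$. ∎

## Appendix B. Proof of Theorem 1(b)

Constants in this section depend only on $\beta,c,\varepsilon$. By (3), for large $\tau$,

$$\alpha\tau\ge(2+\varepsilon)\ln\tau,\qquad h\le\frac{2+o(1)}{1+\beta^2}.\tag{6}$$

In particular, $h=\Omega(\ln\tau/\tau)$ and $\alpha=O(1)$.

**Step 1: choosing a piece of the wall.** Let $\psi(x)=\ln\mathbb Ee^{xU}$, and let $\mathbb E_x$ denote expectation after reweighting by $e^{xU}$. Put

$$\delta=\varepsilon/4,\qquad \bar m=(1-\delta)\tau,$$

and choose $W>0$ with $\psi'(W)=\bar m$. Lemma 2(ii) gives $\bar m=W\,\mathbb E_W\nu(U)$. In (S), $\bar m\le(1-\delta)\sqrt d$, so for large $d$,

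$$\delta\le\frac{d-\bar m^2-2}{d-1}\le\mathbb E_W\nu(U)\le\frac d{d-1}.$$

In both models, therefore,

$$1-o(1)\le\omega:=W/\bar m\le1/\delta.$$

On each side of the plane we use the coordinates $(s,y)$, where $s=\psi(x)-y$. Define

$$s_-=-2\ln\bar m,\qquad s_+=\ln(3/\delta),\qquad y_0=\psi(W),\qquad D=3c^2/\delta.$$

Consider the region $s\in[s_-,s_+]$, $|y-y_0|\le3D$. Since $0<\psi''\le2$, throughout this region

$$|x|=W+O(\ln\tau/\tau),\qquad \psi'(|x|)=\bar m+o(1).$$

**Step 2: estimating the kick.** We claim that, uniformly in the region,

$$K=(1+o(1))e^s,\qquad m=\operatorname{sgn}(x)(\bar m+o(1)).\tag{7}$$

By symmetry, take $x>0$. Let $I(x)=x\psi'(x)-\psi(x)$. Since $\psi\ge0$, Lemma 2(iv) gives

$$I(W)\le(1-\delta)(W\tau-\psi(W))\le(1-\delta)\ln(1/p).$$

Also $I(x)=I(W)+O(\ln\tau)$, because $I'=x\psi''$. Further, $\ln\eta\ge\ln(1/p)-\ln\tau$ and $\ln(1/p)\ge\tau^2/4$. The logit consequently satisfies

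$$\begin{aligned}z&=x(U-\psi'(x))+I(x)+s-\ln\eta\\&\le x(U-\psi'(x))-\delta\tau^2/5.\end{aligned}$$

As $x=O(\tau)$, the sub-Gaussian bound in Lemma 2(i) yields $\mathbb E_x\sigma(z)=e^{-\Omega(\tau^2)}$. Now (7) follows from the Cauchy–Schwarz inequality and the identities

$$K=e^s\,\mathbb E_x[1-\sigma(z)],\qquad Km=e^s\,\mathbb E_x[U(1-\sigma(z))].$$

**Step 3: finding preimages.** For a target $(x',y')$ in the region, we seek a common zero of

$$F_1=x-Km+\alpha-x',\qquad F_2=y+c^2(K-h)-y'.$$

*Right to right.* Suppose $x'>0$ and $y'\le y_0+2D$. Search on the right side over

$$s\in[s_-,\ln(h/2)],\qquad y\in[y',y'+c^2h].$$

Here $0<K<h$, so $F_2$ has opposite signs on the two $y$-faces. On the face $s=\ln(h/2)$, we have $Km=\Omega(\ln\tau)$, so $F_1<0$.

On the face $s=s_-$, we have $Km=O(1/\bar m)$. The mean value theorem for $\psi$ gives $x'-x\le(2\ln\tau+O(1))/\bar m$. By (6),

$$\bar mF_1\ge\big((2+\varepsilon)(1-\delta)-2\big)\ln\tau-O(1)>0.$$

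Miranda's theorem gives a preimage on the right side with $y\in[y',y'+D]$.

*Between opposite sides.* Suppose $y'\ge y_0$. Fix $\xi>0$ with $1-2\xi>1/(1+\beta^2)$. Search on the side opposite to $x'$ over

$$e^s\in[2\omega(1-\xi),\,2\omega(1+\xi)],\qquad y\in[y'-D,y'].$$

By (6) and (7), $h<K<3/\delta$ on this box. Thus $F_2$ has opposite signs on the two $y$-faces. Moreover,

$$\operatorname{sgn}(x)F_1=2W-K\bar m+O(1)$$

has opposite signs on the two $s$-faces. There is therefore a preimage on the opposite side with $y\in[y'-D,y']$.

**Step 4: the invariant set.** Let $\mathcal K$ consist of the points with $s\in[s_-,s_+]$ that satisfy either

- $x>0$ and $y\in[y_0,y_0+3D]$, or
- $x<0$ and $y\in[y_0+D,y_0+3D]$.

Every point of $\mathcal K$ has a preimage in $\mathcal K$. For a right point with $y\le y_0+2D$, use the first construction in Step 3. For every other point, use the second.

The sets $\bigcap_{j=0}^NT^{-j}\mathcal K$ are thus nonempty, compact and nested. Their intersection is nonempty, compact and forward invariant. On it, $\|w\|=W+o(1)\ge\tau/2>\beta$. ∎

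## Appendix C. Proof of Proposition 1

Constants in this section depend only on $h_0$, $a_0$ and the function $c$.

**Step 1: the itinerary.** Let $n$ be a large even integer. Choose positive odd integers

$$k_1=n\,\frac{h_0+a_0^2/4}{2-h_0}+O(1),\qquad k_2=n\,\frac{3h_0/2-a_0^2/4}{2-h_0}+O(1).$$

We prescribe the following cyclic sequence of *hits*. All other times are *drift steps*.

| Hit | Side | Kick | Steps to the next hit |
|---|---|---|---|
| A | left | $v_A/(2c^2y_A)$ | $n$ |
| First burst, $k_1$ hits | right, left, …, right | within $n^{-1/2}$ of $2$ | $1$ each |
| B | left | $v_B/(2c^2y_B)$ | $n+1$ |
| C | right | within $n^{-1/2}$ of $1$ | $n/2$ |
| Second burst, $k_2$ hits | right, left, …, right | within $n^{-1/2}$ of $2$ | $1$ each |

The total number of steps is $N=5n/2+1+k_1+k_2$, and

$$2(k_1+k_2)-h_0N=O(1).\tag{8}$$

The unknowns range over a box. They are the burst kicks and $K_C$, in the intervals shown, together with

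$$v_A,v_B\in[\tfrac12,\tfrac32],\qquad |u|\le n^{-1/3},\qquad |h-h_0|\le n^{-1/3},\qquad |a-a_0|\le n^{-1/4}.$$

Put $W=na/2$, and write $R=\sqrt{2y}$. The unknown $u$ determines the starting height through

$$R_A=W+h/a+u.$$

For each point of the box, we build an approximate orbit. At hit $i$, given $y_i$ and $K_i$, set

$$x_i=\pm\sqrt{2y_i+2c^{-2}\ln K_i},$$

with the prescribed sign. The kick of $P$ at $(x_i,y_i)$ is then exactly $K_i$. Apply $P$ once. Perform any remaining steps before the next hit with $K$ replaced by $\min\{K,n^{-10}\}$, and call the result $(\hat x,\hat y)$. Define

$$y_{i+1}=\hat y,\qquad E_i=\hat x-x_{i+1}.$$

At the last hit, use $x_A$ for $x_{i+1}$ and put $E_y=\hat y-y_A$. All these quantities are continuous on the box.

**Step 2: the closing equations.** Since $y$ changes by $O(1)$ per step, the following estimates hold uniformly on the box.

- At all times $R=W+O(1)$, and at hits $|x_i|=R_i+O(\ln n/n)$.
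- A change of $\Delta=O(n)$ in $y$ changes $R$ by $\Delta/W+O(1/n)$.
- The truncated kicks alter $x$ and $y$ by $O(n^{-8})$ in total.
- Both $K_Ax_A$ and $K_Bx_B$ are $O(1/n)$.

At the burst hits and at C, we obtain

$$E_i=(2-K_i)x_i+O(1),\qquad E_C=(1-K_C)x_C+O(1).\tag{9}$$

During each of the drifts after A and B, the value of $R$ decreases by $2h/a+O(1/n)$. Therefore

$$E_A=na-2R_A+2h/a+O(\ln n/n)=-2u+O(\ln n/n).\tag{10}$$

Next, $y_B-y_A=k_1(2-h)-nh+O(\sqrt n)$. The choice of $k_1$ gives

$$R_B=R_A+\frac{a_0^2}{2a}+O(n^{-1/3}),$$

and so

$$E_B=(n+1)a-2R_B+2h/a+O(\ln n/n)=a-\frac{a_0^2}{a}+O(n^{-1/3}).\tag{11}$$

Finally, (8) gives

$$E_y=\sum_tK_t-hN=-(h-h_0)N+O(\sqrt n).\tag{12}$$

**Step 3: the stability equations.** The Jacobian of $P$ is

$$J(x,K)=\begin{pmatrix}1-K-c^2Kx^2&c^2Kx\\c^2Kx&1-c^2K\end{pmatrix}.$$

We use this formula along the approximate orbit, with the truncated kick at drift steps. The product over each drift is $I+O(n^{-7})$. At A,

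$$\det J_A=(1-K_A)(1-c^2K_A)-c^2K_Ax_A^2=1-v_A+o(1).\tag{13}$$

Let $\xi$ be the second column of $J_A$, so that

$$\xi_1=-(1+o(1))v_A/W,\qquad \xi_2=1+o(1).$$

Let $Q$ be the ordered product of the other $N-1$ Jacobians, and define $F=\xi^\top Q\xi$. We claim that

$$\operatorname{sgn}F=\operatorname{sgn}(v_B-1)\quad\text{when }v_B\in\{\tfrac12,\tfrac32\}.\tag{14}$$

At a burst hit or at C, a nonzero vector $\zeta$ in the cone $|\zeta_2|\le|\zeta_1|$ is mapped to $\zeta'$ with

$$\zeta_1'=-(1+O(1/n))\,c^2Kx^2\zeta_1,\qquad \zeta_2'=-(1+O(1/n))\,\zeta_1'/x.\tag{15}$$

Such a hit reverses the sign of the first coordinate and leaves the vector with slope $O(1/n)$. A subsequent drift preserves both the new sign and this slope bound.

We now follow $\xi$ around the itinerary.

1. After the first drift and the first right hit, its first coordinate is $(1+o(1))c^2KW(1+v_A)>0$, and its second is $O(1)$. It is therefore in the cone.
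2. The remaining $k_1-1$ hits of the burst reverse the sign an even number of times.
3. At B, the first coordinate is multiplied by $1-v_B+o(1)$. For $v_B\in\{1/2,3/2\}$, the resulting slope is $O(1/n)$.
4. The hit C and the second burst give $k_2+1$ sign reversals, again an even number.

Thus $\zeta=Q\xi$ has $\operatorname{sgn}\zeta_1=\operatorname{sgn}(1-v_B)$. The last hit is on the right, so (15) gives $\zeta_2=-(1+o(1))\zeta_1/W$. Consequently,

$$F=-(1+v_A+o(1))\,\zeta_1/W,$$

which proves (14).

**Step 4: solving the system.** Pair the unknowns with the equations as follows.

| Unknown | Function | Estimate |
|---|---|---|
| Each burst kick $K_i$ | $E_i$ | (9) |
| $K_C$ | $E_C$ | (9) |
| $u$ | $E_A$ | (10) |
| $a$ | $E_B$ | (11) |
| $h$ | $E_y$ | (12) |
| $v_A$ | $\det J_A$ | (13) |
| $v_B$ | $F$ | (14) |

For large $n$, each function has opposite signs on the two faces of its paired unknown. Miranda's theorem gives a common zero.

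At this zero, the truncation is inactive. Consider a drift step that is $j\ge1$ steps after hit $i$ and $j'\ge1$ steps before the next hit. That next hit is on the right, and $y$ decreases during the drift. Hence

$$x=x_{i+1}-j'a+O(n^{-8})\le R-a/2.$$

Also $x\ge-R_i+ja-o(1)$ and $R\ge R_i-O(j/n)$, so $x\ge-R+a/2$. It follows that

$$K=e^{-c^2(R^2-x^2)/2}\le e^{-c^2Ra/4}<n^{-10}.$$

The approximate orbit is therefore an exact periodic orbit of $P$. It is nonconstant because it visits both sides.

Since $J_A$ is symmetric and singular, $J_A=\xi\xi^\top/\xi_2$. The monodromy matrix thus satisfies

$$(QJ_A)^2=(F/\xi_2)\,QJ_A=0.$$

Finally, at each of the $O(n)$ burst hits,

$$|1-K_i|=\frac{|x_{i+1}-a|}{|x_i|}=1+O(1/n).$$

The factor at C is at most $n^{-1/2}$, and all the other factors lie in $(0,1)$. Hence $\prod_t|1-K_t|=O(n^{-1/2})<1$. Since $(h,a)\to(h_0,a_0)$ as $n\to\infty$, the proposition follows. ∎
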